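# ON THE SHARP NON-ERGODIC CONVERGENCE RATE OF GRADIENT BASED PRIMAL-DUAL METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The gradient based primal-dual method of multipliers (GPDMM) is known to have rate $\mathcal O(1/K)$ on smooth convex problems when all $K$ iterates are averaged. We determine its rate without this long average. The error is the Lagrangian gap plus the constraint violation, for unit initial primal-dual distance. At the midpoint of two consecutive synchronous iterates, the worst-case error has order
$$\frac1K+\max_\omega\ \omega\, e^{-\Theta(K)\omega^2},$$
where $\omega^2$ ranges over the positive eigenvalues of the normalized Laplacian of the constraints. This holds on every graph, for all homogeneous linear edge constraints with a nonzero feasible point. Under the usual step-size condition, the constants depend only on a bound on the ratio of penalty to proximal parameters.

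Consequently the rate is $\mathcal O(1/K)$ after a transient of sharp order $\chi\log\chi$, where $\chi$ is essentially the inverse spectral gap. Well beyond the transient, the worst-case gap is $(1+o(1))/(4K)$. A single iterate satisfies these $1/K$ bounds after a second transient, set by the signless Laplacian. The upper bounds also cover the last iterates of EXTRA and NIDS, with constants depending on the step-size margin and the least eigenvalue of the mixing matrix.

***Index Terms*—** Distributed optimization, PDMM, EXTRA, non-ergodic convergence, lower bounds

## 1. INTRODUCTION

Many tasks in sensor networks and machine learning amount to minimizing a sum of local costs under linear constraints between neighbouring nodes. Primal-dual methods solve such problems exactly with fixed parameters and local communication. Examples are the alternating direction method of multipliers (ADMM) [1], EXTRA [2], NIDS [3] and the primal-dual method of multipliers (PDMM) [4, 5].

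GPDMM replaces each local cost in PDMM by a quadratic model built from one gradient. It was analyzed for strongly convex costs in [6]. Zhang, O'Connor and Li [7] removed strong convexity and proved an $\mathcal O(1/K)$ bound on a Lagrangian gap. Their theorem concerns the average of all iterates, whereas their experiments, like most implementations, use the current one.

For the current iterate, the standard guarantees in this family are of order $1/\sqrt K$. The $o(1/K)$ bounds in [2, 3] apply to squared residuals. The non-ergodic bounds for ADMM [8, 9] and for the distributed method of [10] are also of square-root order. For general splitting and saddle-point problems, that order cannot be improved [9, 11]. Faster non-ergodic rates are available under strong convexity [3], with a projection onto the whole feasible set [12], or for modified methods with iteration-dependent parameters [13, 14]. These results do not say how fast the unmodified methods are on a given network with smooth convex costs.

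In this paper we answer that question for synchronous GPDMM. Errors are measured relative to the initial distance $R$ used in [7], which involves the optimal multipliers. Constants depend only on a step-size margin and a bound on the penalty-to-proximal ratio, both specified in (7).

- Theorems 1 and 3 determine the worst-case error at the midpoint of two consecutive iterates, up to constant factors in the error and in $K$. They do so on every network with a nonzero feasible point. The error is the sum of a gradient descent term and an oscillation term that is already present for zero costs.
- Theorem 2 shows that the midpoint gap is at most $(1+o(1))R^2/(4K)$ when $K/(\chi\log\chi)\to\infty$, uniformly over networks. The constant is optimal. It equals that of centralized gradient descent [15] and is half the one that [7] yields for the average.
- The $1/K$ bounds extend to a single iterate after a second transient, whose bound equals the first on bipartite graphs. Theorem 4 shows that during the first transient the gap of a single iterate can be as large as $R^2/\sqrt K$, up to a constant.

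The upper bounds hold for the last iterates of EXTRA and NIDS as well. They lower the number of iterations for relative accuracy $\varepsilon$ from $\mathcal O(1/\varepsilon^2)$ to $\mathcal O(1/\varepsilon+\min\{1/\varepsilon^2,\chi\log\chi\})$.

Several ingredients are classical. We use the potential of [7], monotonicity of increments as in [8, 9], and a cross-term argument of the kind used in hypocoercivity [16]. The overall plan is modelled on the smoothing estimate for convex gradient flows [17]. The new step is Lemma 3. It shows that, over two iterations, GPDMM satisfies the descent inequality of a gradient flow, up to the squared constraint violation and a summable remainder.

## 2. PROBLEM DEFINITION

Let $(\mathcal V,\mathcal E)$ be a finite undirected graph, and let $\mathcal N_i$ be the set of neighbours of node $i$. We consider
$$\min_x\ F(x)=\sum_{i\in\mathcal V}f_i(x_i)\quad\text{s.t.}\quad B_{i|j}x_i=B_{j|i}x_j\quad\forall (i,j)\in\mathcal E.\tag{1}$$
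Each $f_i:\mathbb R^{n_i}\to\mathbb R$ is convex, and its gradient is Lipschitz with constant $L_i(f_i)$. We assume that a solution $x^\star$ exists.

Give each edge an orientation and a penalty matrix $P_{ij}=P_{ji}\succ0$. Define the difference and sum operators
$$(Ax)_{ij}=P_{ij}^{1/2}(B_{i|j}x_i-B_{j|i}x_j),\qquad (Sx)_{ij}=P_{ij}^{1/2}(B_{i|j}x_i+B_{j|i}x_j).\tag{2}$$
The constraints read $Ax=0$, and we assume $A\ne0$. For full consensus, $A^TA$ is a weighted Laplacian and $S^TS$ is the corresponding signless Laplacian.

Fix a multiplier $p^\star$ with $\nabla F(x^\star)+A^Tp^\star=0$. We assess a point by its violation $\|Ax\|$ and by the gap of [7],
$$G(x)=F(x)-F(x^\star)+\langle p^\star,Ax\rangle\ \ge0.\tag{3}$$
Together they control the objective error, since $|F(x)-F(x^\star)|\le G(x)+\|p^\star\|\|Ax\|$.

## 3. GRADIENT BASED PRIMAL-DUAL METHOD OF MULTIPLIERS (GPDMM)

Given proximal parameters $L_i>0$, synchronous GPDMM is determined by [7, (8)–(9)]:
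$$\nabla f_i(x_i^k)+L_i(x_i^{k+1}-x_i^k)=\sum_{j\in\mathcal N_i}B_{i|j}^T\lambda_{i|j}^{k+1},\tag{4}$$
$$\lambda_{i|j}^{k+1}=P_{ij}(B_{j|i}x_j^k-B_{i|j}x_i^{k+1})-\lambda_{j|i}^k.\tag{5}$$
On each oriented edge, put
$$p_{ij}=\tfrac12P_{ij}^{-1/2}(\lambda_{j|i}-\lambda_{i|j}),\qquad h_{ij}=-\tfrac12P_{ij}^{-1/2}(\lambda_{i|j}+\lambda_{j|i}).$$
Adding and subtracting the two instances of (5) on each edge turns (4)–(5) into
$$Q(x^{k+1}-x^k)=-\nabla F(x^k)-A^Tp^{k+1}-S^Th^{k+1},\tag{6a}$$
$$p^{k+1}=p^k+A\big(\beta x^{k+1}+(1-\beta)x^k\big),\tag{6b}$$
$$h^{k+1}=-h^k+\tfrac12S(x^{k+1}-x^k),\tag{6c}$$
with $Q=\operatorname{diag}(L_iI)$ and $\beta=\frac12$.

We analyze (6) for any $Q\succ0$ and any $A$ whose kernel is the feasible set. We allow two cases: either $\beta=\frac12$, or $\beta=1$ and $S=0$. The next state is uniquely defined because $Q+\beta A^TA+\frac12S^TS\succ0$. Throughout, we assume
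$$\operatorname{diag}(L_i(f_i)I)\preceq\ell Q\quad\text{with }0<\ell<2,\qquad A^TA+S^TS\preceq2\kappa Q.\tag{7}$$
For GPDMM, the condition $L_i\ge L_i(f_i)$ of [7] is the case $\ell=1$. The second condition says that $\sum_jB_{i|j}^TP_{ij}B_{i|j}\preceq\kappa L_iI$ at each node. Every choice of penalties satisfies it for some $\kappa$.

**Remark 1.** Let $W$ be a symmetric mixing matrix for consensus on a connected graph, with $\tilde W=(I+W)/2\succ0$, and let $\alpha$ be a step size. Take $\beta=1$ and $S=0$, and eliminate $p$ from (6).

- The choice $Q=\tilde W/\alpha$, $A^TA=(I-\tilde W)/\alpha$ gives EXTRA.
- The choice $Q=I/\alpha$, $A^TA=(\tilde W^{-1}-I)/\alpha$ gives NIDS.

Their standard first steps correspond to a choice of $p^0$. Condition (7) covers $\alpha\max_iL_i(f_i)<2\lambda_{\min}(\tilde W)$ for EXTRA and $\alpha\max_iL_i(f_i)<2$ for NIDS. In both cases one can take $2\kappa=1/\lambda_{\min}(\tilde W)$.

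For a state $\zeta=(x,p,h)$, define
$$\|\zeta\|_*^2=\|x\|_Q^2+\|p+(1-\beta)Ax\|^2+\|h+\tfrac12Sx\|^2,\qquad R=\|\zeta^0-(x^\star,p^\star,0)\|_*.\tag{8}$$
For GPDMM, $R^2$ is the initial value of the potential in [7, Lemma 3]. Summing that lemma bounds the gap of the averaged iterate by $R^2/(2K)$.

Let $\Omega$ be the set of positive singular values of $AQ^{-1/2}$, and put
$$\varphi(t)=\frac1t+\max_{\omega\in\Omega}\omega e^{-t\omega^2},\qquad \chi=2+(\min\Omega)^{-2},\qquad T=\chi\log\chi.\tag{9}$$
Define $\chi_+$ and $T_+$ in the same way from $SQ^{-1/2}$, with $\chi_+=2$ if $S=0$. For GPDMM on a bipartite graph, changing the sign of $x$ on one side shows that $\chi_+=\chi$. Finally, write $\hat x^k=\frac12(x^k+x^{k+1})$.

## 4. CONVERGENCE ANALYSIS

The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $\mathcal O$, depend only on $\ell$ and $\kappa$. They may change from line to line.

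The proofs use two normalizations. First, the variable $Q^{1/2}x$ reduces us to $Q=I$. Then $\|A\|,\|S\|\lesssim1$, and $\|\zeta\|_*$ is equivalent to the Euclidean norm. Second, we subtract $(x^\star,p^\star,0)$ from the state and replace $F$ by $G(x^\star+\cdot)$. This preserves (6) and gives $F=G\ge0$, $F(0)=0$ and $\nabla F(0)=0$.

The gradient of $F$ is now $\ell$-Lipschitz, so by [18, Theorem 2.1.5],
$$\tfrac1{2\ell}\|\nabla F(y)-\nabla F(x)\|^2\le F(y)-F(x)-\langle\nabla F(x),y-x\rangle\le\tfrac\ell2\|y-x\|^2.\tag{10}$$
For any sequence, we write $\Delta z^k=z^{k+1}-z^k$ and $\delta z^k=z^{k+2}-z^k$.

### 4.1. Constructing an inequality

Call a sequence $(\zeta^k,u^k)$ *admissible* if it obeys (6) with $u^k$ in place of $\nabla F(x^k)$, and if $\|u^k\|^2\le\ell\langle x^k,u^k\rangle$. By (10), a trajectory with $u^k=\nabla F(x^k)$ is admissible. So are its differences $(\Delta\zeta^k,\Delta u^k)$ and $(\delta\zeta^k,\delta u^k)$.

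**Lemma 1.** *For an admissible sequence, $E_k=\|\zeta^k\|_*^2$ satisfies*
$$E_k-E_{k+1}=\|\Delta x^k\|^2+(2\beta-1)\|Ax^{k+1}\|^2+2\langle x^{k+1},u^k\rangle,\tag{11}$$
$$E_k-E_{k+1}\gtrsim\|\Delta x^k\|^2+\|u^k\|^2+\langle x^k,u^k\rangle,\tag{12}$$
$$\sum_{k\ge s}\big(\|Ax^k\|^2+\|A^Tp^k\|^2+\|S^Th^k\|^2\big)\lesssim E_s\qquad(s\ge0).\tag{13}$$

*Proof.* Put $y=p+(1-\beta)Ax$ and $q=h+\frac12Sx$. Equations (6b)–(6c) give
$$\Delta y^k=Ax^{k+1},\qquad y^{k+1}+y^k=2p^{k+1}-(2\beta-1)Ax^{k+1},$$
$$q^{k+1}+q^k=Sx^{k+1},\qquad\Delta q^k=2h^{k+1}.$$
Expanding the three differences of squares in $E_k-E_{k+1}$ and using (6a) proves (11).

The right side of (11) is at least $\|\Delta x^k\|^2+2\langle\Delta x^k,u^k\rangle+2\langle x^k,u^k\rangle$. With $\epsilon=1-\ell/2$, admissibility bounds this below by
$$\|\Delta x^k\|^2+2\langle\Delta x^k,u^k\rangle+\tfrac{2-\epsilon}{\ell}\|u^k\|^2+\epsilon\langle x^k,u^k\rangle.$$
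Since $(2-\epsilon)/\ell>1$, we obtain (12).

For (13), call a sequence *small* if its squared norms over $k\ge s$ sum to $\mathcal O(E_s)$. By (12), $\Delta x$ and $u$ are small. Adding two consecutive instances of (6a) shows that
$$w^k:=A^T(p^{k+1}+p^{k+2})=-\delta x^k-u^k-u^{k+1}-\tfrac12S^TS\Delta x^{k+1}\tag{14}$$
is small. Let $\tilde x^k=(1-\beta)x^{k+1}+x^{k+2}+\beta x^{k+3}$. Then $\Delta w^k=A^TA\tilde x^k$, and summation by parts gives
$$\sum_{k=s}^{t-1}\|A\tilde x^k\|^2=\langle w^t,\tilde x^t\rangle-\langle w^s,\tilde x^s\rangle-\sum_{k=s}^{t-1}\langle w^{k+1},\Delta\tilde x^k\rangle\lesssim E_s.$$
As $\tilde x^k-2x^k$ is small, so is $Ax^k$, and hence so is $\Delta p^k$. It follows that $2A^Tp^{k+1}=w^k-A^T\Delta p^{k+1}$ is small. Then $S^Th^{k+1}$ is small by (6a). The remaining terms, with index $s$, are $\mathcal O(E_s)$. □

From now on $\zeta^k$ is a trajectory of (6), and
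$$u^k=\nabla F(x^k),\qquad F_k=F(x^k),\qquad r^k=A\hat x^k,\qquad a_k=\|\delta\zeta^k\|_*.$$
We use two-step differences because $h^k$ can alternate in sign forever.

**Lemma 2.** *The sequence $a_k$ is nonincreasing, and $a_k\lesssim R/\sqrt{k+1}$. Moreover,*
$$a_k^2=\|\delta x^k\|^2+4\|r^{k+1}\|^2+\|S\Delta x^{k+1}\|^2,\tag{15}$$
$$F_k+\|u^k\|^2+\|\Delta x^k\|^2\lesssim Ra_k,\qquad\|r^k\|+\|S\Delta x^k\|\lesssim a_k,\tag{16}$$
$$\sum_{k\ge s}\big(\|A^Tr^k\|^2+\langle\delta x^k,\delta u^k\rangle\big)\lesssim a_s^2.\tag{17}$$

*Proof.* Monotonicity is (12) applied to $\delta\zeta$. In the notation of the previous proof, $\delta y^k=2r^{k+1}$ and $\delta q^k=S\Delta x^{k+1}$, which gives (15). Lemma 1 then yields $\sum_ka_k^2\lesssim R^2$, so $(k+1)a_k^2\lesssim R^2$.

The first bound in (16) follows from (12), because $F_k\le\langle x^k,u^k\rangle$ and $E_k-E_{k+2}\le2Ra_k$. The second follows from (15), because $2r^k=2r^{k+1}-A\delta x^k$ and $\Delta x^k=\delta x^k-\Delta x^{k+1}$.

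Finally, $2r^k=\delta p^k-\beta A\delta x^k$. Applying (12)–(13) to $\delta\zeta$ therefore gives (17). □

The next inequality is the basis of all our upper bounds. Define
$$\pi_k=2\langle p^k,r^k\rangle-(\beta-\tfrac12)\|Ax^k\|^2,\qquad\tau_k=\langle h^{k+1},S\Delta x^k\rangle,$$
$$\Psi_k=F_k+F_{k+1}-\tfrac12\|\Delta x^k\|^2-\tau_k+\pi_k.$$

**Lemma 3.** *We have $|\Psi_k|\lesssim Ra_k$ and*
$$\tfrac12a_k^2\le\Psi_k-\Psi_{k+1}+2\|r^k\|^2+2\|r^{k+1}\|^2+\langle\delta x^k,\delta u^k\rangle.\tag{18}$$

*Proof.* The bound on $\Psi_k$ follows from (16), $\|\zeta^k\|_*\le R$ and $Ax^k=r^k-\frac12A\Delta x^k$.

By (6a),
$$\langle\Delta x^k+u^k+A^Tp^{k+1}+S^Th^{k+1},\delta x^k\rangle=0.$$
The four terms satisfy
$$\begin{aligned}
\langle\Delta x^k,\delta x^k\rangle&=\tfrac12\|\delta x^k\|^2+\tfrac12\|\Delta x^k\|^2-\tfrac12\|\Delta x^{k+1}\|^2,\\
\langle u^k,\delta x^k\rangle&\ge F_{k+2}-F_k-\langle\delta x^k,\delta u^k\rangle,\\
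\langle p^{k+1},A\delta x^k\rangle&=\pi_{k+1}-\pi_k-2\|r^k\|^2,\\
\langle h^{k+1},S\delta x^k\rangle&=\tau_k-\tau_{k+1}+\tfrac12\|S\Delta x^{k+1}\|^2.
\end{aligned}$$
The second line is convexity at $x^{k+2}$. The third uses $A\delta x^k=2\Delta r^k$ and $\Delta p^k=r^k+(\beta-\frac12)A\Delta x^k$. The fourth uses $h^{k+1}=\frac12S\Delta x^{k+1}-h^{k+2}$. Adding the four lines and substituting (15) proves (18). □

### 4.2. Convergence properties

We first use Lemma 3 to bound the time needed to halve $a_k$.

**Lemma 4.** *For every $K\ge1$, $a_K\lesssim R\varphi(cK)$.*

*Proof.* The case $R=0$ is trivial. Replacing $F$ by $R^{-2}F(R\,\cdot)$, we may take $R=1$.

Let $\omega_0$ be the largest element of $\Omega\cup\{0\}$ that is at most $K^{-1/2}$. Let $\omega_1$ be the smallest element of $\Omega\cup\{\infty\}$ that exceeds $K^{-1/2}$. Expanding $\hat x^k$ in singular vectors of $A$ gives
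$$\|r^k\|^2\le\omega_0^2\|\hat x^k\|^2+\omega_1^{-2}\|A^Tr^k\|^2.$$
Sum (18) over $s\le k<s+n$. Using (17), $\|\hat x^k\|\le1$, $a_s\le2$ and monotonicity, we get
$$a_{s+n}^2\le C_1\Big(\omega_0^2+\frac{a_s+\omega_1^{-2}a_s^2}{n}\Big).\tag{19}$$

At $s_0=\lceil K/2\rceil$, Lemma 2 gives $a_{s_0}\le b_0:=C_2K^{-1/2}$. Set
$$b_j=2^{-j}b_0,\qquad s_{j+1}=s_j+\big\lceil8C_1(b_j^{-1}+\omega_1^{-2})\big\rceil.$$
If $a_{s_j}\le b_j$ and $b_j^2\ge8C_1\omega_0^2$, then (19) gives $a_{s_{j+1}}\le b_{j+1}$. Take the first $j$ for which $b_j^2<8C_1\omega_0^2$ or $s_{j+1}>K$. Then $a_K\le b_j$.

In the first case, $b_j\lesssim\omega_0\lesssim\omega_0e^{-K\omega_0^2}$. In the second case,
$$K/2\le s_{j+1}-s_0\lesssim b_j^{-1}+(j+1)\omega_1^{-2}.$$
Thus either $b_j\lesssim1/K$ or $j+1\gtrsim K\omega_1^2$. The latter gives $b_j\lesssim K^{-1/2}e^{-cK\omega_1^2}\le\omega_1e^{-cK\omega_1^2}$. □

To pass from the midpoint to a single iterate, we also need the one-step difference.

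**Lemma 5.** *For every $K\ge1$, $\|\Delta x^K\|\lesssim R\big(\varphi(cK)+e^{-cK/\chi_+}\big)$.*

*Proof.* The component of $h^k$ in $\ker S^T$ only changes sign. Deleting it leaves $x^k$, $p^k$ and $a_k$ unchanged and does not increase $R$. We may thus assume $\|\Delta h^k\|^2\le\chi_+\|S^T\Delta h^k\|^2$.

Let $d_k=\|\Delta\zeta^k\|_*\le2R$. Lemma 1 applied to $\Delta\zeta$ shows that $d_k$ is nonincreasing and that
$$\sum_{k\ge s}\big(\|\Delta x^{k+1}-\Delta x^k\|^2+\|\Delta h^k\|^2\big)\lesssim\chi_+d_s^2.$$
We also have
$$2\Delta x^k=\delta x^k-(\Delta x^{k+1}-\Delta x^k),\qquad\Delta p^k=r^k+(\beta-\tfrac12)A\Delta x^k.$$
Summing $d_k^2$ over $n$ steps therefore gives $nd_{s+n}^2\lesssim na_s^2+\chi_+d_s^2$. For a suitable $n\asymp\chi_+$, this reads $d_{s+n}^2\le Ca_s^2+\frac14d_s^2$. Iterate from $s=\lceil K/2\rceil$ and apply Lemma 4. □

**Theorem 1.** *Let the iterates follow (6) under condition (7). For every $K\ge1$,*
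$$G(x^K)+G(\hat x^K)\le CR^2\varphi(cK),\qquad\|A\hat x^K\|\le CR\varphi(cK),\tag{20}$$
$$\|Ax^K\|\le CR\big(\varphi(cK)+e^{-cK/\chi_+}\big).\tag{21}$$
*For $K\ge CT$, the bounds in (20) are $\mathcal O(R^2/K)$ and $\mathcal O(R/K)$. For $K\ge C(T+T_+)$, the bound (21) is $\mathcal O(R/K)$.*

*On each fixed problem, $x^K$ converges to a solution, and $G(x^K)$, $\|Ax^K\|$ and $|F(x^K)-F(x^\star)|$ are all $o(1/K)$.*

*Proof.* Bounds (20)–(21) follow from (16), convexity, and Lemmas 4 and 5. For $\omega\in\Omega$ we have
$$K\omega e^{-cK\omega^2}\lesssim Ke^{-cK/\chi}\lesssim\chi e^{-cK/(2\chi)},$$
which is $\mathcal O(1)$ for $K\ge CT$. The term with $\chi_+$ is treated in the same way.

The sequence $x^k$ is bounded, and by (20)–(21) its cluster points are solutions. For any solution $\bar x$, the state $(\bar x,0,0)$ is a fixed point. Lemma 1 then shows that $\|\zeta^k-(\bar x,0,0)\|_*^2$ converges. Subtract $E_k$ and use $S^Th^k\to0$ from (13). It follows that $\langle Hx^k,\bar x\rangle$ converges, where
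$$H=I+\tfrac14S^TS.$$
Two cluster points $x',x''$ therefore satisfy $\langle H(x'-x''),x'-x''\rangle=0$, so they coincide.

Delete the component of $h^k$ in $\ker S^T$ as before. The component of $p^k$ in $\ker A^T$ is constant. By (13), the whole state now converges to an optimal state. Apply the $\mathcal O(1/K)$ bounds from iteration $\lfloor K/2\rfloor$, with this limit as the reference point. The function $G$ is unchanged and the new value of $R$ tends to zero. This gives the $o(1/K)$ claims. □

Since $\varphi(t)\le t^{-1}+t^{-1/2}$, the relative errors in (20) fall below $\varepsilon\in(0,1)$ within $\mathcal O(1/\varepsilon+\min\{1/\varepsilon^2,T\})$ iterations. For EXTRA and NIDS we have $\chi_+=2$, so the same count holds for $x^K$ itself.

### 4.3. The asymptotic constant

**Theorem 2.** *Under the conditions of Theorem 1, for $K\ge CT$,*
$$G(\hat x^K)\le\frac{R^2}{4K}\Big(1+C\,(T/K)^{1/3}\Big).\tag{22}$$
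*For $K\ge C(T+T_+)$, the same bound holds for $G(x^K)$.*

*Proof.* Take $R=1$, consider $k\ge CT$, and put $\eta_k=\sqrt\chi\,k^{-3/2}$. Lemmas 2 and 4 give $a_k\lesssim1/k$ and $\|u^k\|+\|\Delta x^k\|\lesssim k^{-1/2}$. We also have
$$\|\Delta p^k\|\lesssim1/k,\qquad(\beta-\tfrac12)\|Ax^k\|^2\lesssim k^{-2}.$$
For $\beta=\frac12$ this holds because $\Delta p^k=r^k$. For $S=0$ it follows from (21).

By (14), $\|A^Tp^k\|\lesssim k^{-1/2}$. Since $r^k$ lies in the range of $A$, we have $|\langle p^k,r^k\rangle|\le\sqrt\chi\|A^Tp^k\|\|r^k\|$. Hence $|\pi_k|\lesssim\eta_k$.

Subtract two consecutive instances of (6a), and use $h^{k+1}+h^{k+2}=\mathcal O(1/k)$ and $\delta x^k=\mathcal O(1/k)$. This gives $2S^Th^{k+1}=-2\Delta x^k+\Delta u^k+\mathcal O(1/k)$. Therefore
$$\Psi_k=\Phi_k+\mathcal O(\eta_k),\qquad\Phi_k:=F_k+F_{k+1}+\tfrac12\|\Delta x^k\|^2-\tfrac12\langle\Delta x^k,\Delta u^k\rangle.$$
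We establish three properties of $\Phi_k$.

First, apply the upper bound in (10) with $y=\hat x^k$ and $x=x^k,x^{k+1}$. Since $\ell<2$, the sum of the two inequalities gives
$$2F(\hat x^k)\le\Phi_k.\tag{23}$$

Second, add two instances of (11) and substitute $x^{k+2}=x^k+\mathcal O(1/k)$:
$$\tfrac12(E_k-E_{k+2})\ge\|\Delta x^k\|^2+\langle x^k,u^k\rangle+\langle x^{k+1},u^{k+1}\rangle-\langle\Delta x^k,\Delta u^k\rangle-C\eta_k.$$
By (10), $\langle x^k,u^k\rangle\ge F_k+\frac14\|u^k\|^2$. Also $\|u^k\|^2+\|u^{k+1}\|^2\ge\frac12\|\Delta u^k\|^2$. The right side is thus at least $\Phi_k+\frac12\|\Delta x^k-\frac12\Delta u^k\|^2-C\eta_k$, so
$$2\Phi_k\le E_k-E_{k+2}+C\eta_k.\tag{24}$$

Third, sum (18) from $k$ to $K-1$. By (17), the remainder terms total $\mathcal O(\chi a_k^2)=\mathcal O(\eta_k)$. Thus
$$2\Phi_k\ge2\Phi_K+(K-k)a_K^2-C\eta_k\qquad(k<K).\tag{25}$$

Now let $s=\lceil T^{1/3}K^{2/3}\rceil$, $n=K-s$ and $\epsilon=(T/K)^{1/3}$. If $K/T$ exceeds a large constant, then $s\le K/2$ and the estimates above hold for all $k\ge s$. Moreover, $\sum_{k\ge s}\eta_k+n\eta_K\lesssim\epsilon$. Summing (24) and (25) over $s\le k<K$ gives
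$$2n\Phi_K+\tfrac12n^2a_K^2+E_K+E_{K+1}\le2+C\epsilon.$$
On the other hand, (24) at $k=K$ and $E_{K+2}\le E_{K+1}$ give
$$2n\Phi_K\le na_K\big(\sqrt{E_K}+\sqrt{E_{K+1}}\big)+C\epsilon\le\tfrac12n^2a_K^2+E_K+E_{K+1}+C\epsilon.$$
Hence $4n\Phi_K\le2+C\epsilon$. With (23) and $s/K\lesssim\epsilon$, this proves (22).

For $K\ge C(T+T_+)$, Lemma 5 gives $\|\Delta x^K\|\lesssim1/K$. By convexity, $F_K-F(\hat x^K)\le\frac12\|u^K\|\|\Delta x^K\|\lesssim K^{-3/2}$, which is absorbed in (22). □

## 5. WORST-CASE EXAMPLES

We now show that the bounds are sharp for GPDMM. Fix the graph and the parameters $B_{i|j}$, $P_{ij}$ and $L_i$, and assume $\ker A\ne\{0\}$. Define
$$\varepsilon_K=\sup\big\{G(\hat x^K)+\|A\hat x^K\|\big\}.$$
The supremum is over all solvable problems (1) with $L_i(f_i)\le L_i$ and all initial states with $R\le1$.

We again normalize $Q=I$. This preserves separability, and $D=\frac12(A^TA+S^TS)\preceq\kappa I$ is block diagonal over the nodes. All examples below have $(x^\star,p^\star)=(0,0)$. The first one adapts the Huber function of [15].

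**Lemma 6.** *For every $K\ge1$, some problem and initial state in this class satisfy*
$$G(x^K)\ge G(\hat x^K)=\frac1{4K+4+\kappa}.$$

*Proof.* Choose $v\in\ker A$ with $\langle Hv,v\rangle=1$, and put $g=Hv=(I+\frac12D)v$. Let $m_i=\langle g_i,v_i\rangle$ and $b=1+\kappa/2$. Then $\sum_im_i=1$ and $\|g_i\|^2\le bm_i$.

Put $\gamma=1/(2K+1+b)$. Let $\psi(t)=t^2/(2b)$ for $|t|\le b\gamma$, and $\psi(t)=\gamma|t|-b\gamma^2/2$ otherwise. Define
$$f_i(x_i)=m_i\,\psi\big(\langle g_i,x_i\rangle/m_i\big),$$
with $f_i=0$ if $m_i=0$. These functions are convex and have $1$-Lipschitz gradients. We have $F(tv)=\psi(t)$, and $\nabla F(tv)=\gamma g$ for $t\ge b\gamma$.

Substitution in (6) shows that
$$x^k=(1-k\gamma)v,\qquad p^k=0,\qquad h^k=-\tfrac14\gamma Sv\qquad(0\le k\le K+1)$$
is a trajectory. It has $R^2=\|v\|^2+\frac14(1-\gamma/2)^2\|Sv\|^2\le1$ and $G(x^K)\ge G(\hat x^K)=\gamma/2$. □

Thus the constant $1/4$ in Theorem 2 is optimal on every such network.

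For $F=0$, write (6) as $\zeta^{k+1}=M\zeta^k$. By Lemma 1, $M$ is a linear contraction for $\|\cdot\|_*$. The matrices $A^TA$ and $S^TS$ need not commute, so we work with an approximate eigenvector of $M$.

**Lemma 7.** *There is a constant $C_3$ with the following property. Let $F=0$, and let $\omega\in\Omega$ satisfy $\omega\le c$ and $e^{-C_3K\omega^2}\ge\sqrt\omega$. Then some initial state with $R\le1$ gives $\|A\hat x^K\|\gtrsim\omega e^{-C_3K\omega^2}$.*

*Proof.* It suffices to construct a complex trajectory and take its real or imaginary part.

Since $I\preceq H\preceq(1+\kappa/2)I$, the min-max principle gives $v$ and $\theta$ with
$$A^TAv=\theta^2Hv,\qquad\langle Hv,v\rangle=1,\qquad\omega\lesssim\theta\le\omega.$$
Put $z=e^{\mathrm i\theta}$ and
$$\zeta^0=\Big(v,\ \frac{\beta z+1-\beta}{z-1}Av,\ \frac{z-1}{2(z+1)}Sv\Big).$$
The pair $(\zeta^0,z\zeta^0)$ satisfies (6b) and (6c) exactly. Its residual in (6a) is
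$$\mathrm i\theta\big(v-Hv+\tfrac14S^TSv\big)+\mathcal O(\theta^2)=\mathcal O(\theta^2).$$
Hence $\|(M-z)\zeta^0\|_*\lesssim\theta^2$. As $\|Av\|=\theta$, we have $\|\zeta^0\|_*\asymp1$, and we rescale this norm to $1$. Because $M$ is a contraction,
$$\zeta^{k+1}=z\zeta^k+\mathcal O(\theta^2)\quad\text{uniformly in }k.\tag{26}$$

Let $N_k=\|\zeta^k\|_*$. By (11) and (26),
$$N_k^2-N_{k+1}^2\le\|\Delta\zeta^k\|_*^2\lesssim(\theta N_k+\theta^2)^2.$$
So $N_{k+1}\ge e^{-C_3\theta^2}N_k$ whenever $N_k\ge\theta$, which defines $C_3$. By induction and the hypothesis on $K$,
$$N:=N_K\ge e^{-C_3K\omega^2}\ge\sqrt\theta.$$
Equation (26) now gives $\Delta\zeta^K=\mathrm i\theta\zeta^K+\mathcal O(\theta^{3/2}N)$.

By (6c), $h^K=\frac14S\Delta x^K-\frac12\Delta h^K=\mathcal O(\theta N)$. It follows that $\Delta h^K=\mathcal O(\theta^{3/2}N)$ and $h^{K+1}=\frac14S\Delta x^K+\mathcal O(\theta^{3/2}N)$. Equations (6a) and (6b) become
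$$\mathrm i\theta Hx^K+A^Tp^{K+1}=\mathcal O(\theta^{3/2}N),\qquad\mathrm i\theta p^K=(1+\mathrm i\beta\theta)Ax^K+\mathcal O(\theta^{3/2}N).$$
Take inner products with $x^K$ and $p^K$, respectively, and include the bound on $h^K$. This yields
$$\theta N^2\lesssim N\|Ax^K\|+\theta^{3/2}N^2.$$
For small $\theta$, we conclude that $\|Ax^K\|\gtrsim\theta N$. The same bound holds for $A\hat x^K=(1+\mathrm i\theta/2)Ax^K+\mathcal O(\theta^{3/2}N)$. □

**Theorem 3.** *For GPDMM on any network with $\ker A\ne\{0\}$, and for every $K\ge1$,*
$$c\,\varphi(CK)\le\varepsilon_K\le C\,\varphi(cK),\tag{27}$$
*where the constants depend only on $\kappa$. In particular, $K\varepsilon_K\le C$ for all $K\ge CT$. If $\chi\ge C$, then $K\varepsilon_K\ge\chi^{1/4}$ for some $K\ge cT$.*

*Proof.* The upper bounds are Theorem 1, and Lemma 6 gives $\varepsilon_K\gtrsim1/K$. Put $C_4=2C_3+1$. It remains to show $\varepsilon_K\gtrsim\omega e^{-C_4K\omega^2}$ for each $\omega\in\Omega$.

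Lemma 7 gives this when its two hypotheses hold. If $\omega>c$, then $\omega e^{-K\omega^2}\lesssim1/K$. If $e^{-C_3K\omega^2}<\sqrt\omega$, then
$$\omega e^{-C_4K\omega^2}\le\omega^2e^{-K\omega^2}\le1/K.$$
In both cases Lemma 6 suffices, and (27) follows.

For the last claim, take $\omega=\min\Omega$ and $K=\lfloor T/(8C_4)\rfloor$. For large $\chi$ we have $1/\chi\le\omega^2\le2/\chi$, and so $K\varepsilon_K\gtrsim\chi^{1/4}\log\chi$. □

As an example, consider consensus on a chain of $m$ nodes, the topology tested in [7], with $P_{ij}=\rho I$, $L_i=L$ and $\rho/L$ fixed. Then
$$\Omega=\big\{2\sqrt{\rho/L}\,\sin\tfrac{\pi j}{2m}:1\le j<m\big\}.$$
Theorem 3 gives $\varepsilon_K$ of order $K^{-1/2}$ for $K\le m^2$. The order $1/K$ is reached after $\Theta(m^2\log m)$ iterations.

The slow trajectories of Lemma 7 have zero gap. The next example shows that the gap alone also has a transient. It focuses many slow oscillations so that they meet the cost just before iteration $K$.

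**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $\omega\in(0,c]$ and $K\ge1$, there is a two-node problem (1) with $\ell=\kappa=1$ and $\Omega\subset[\omega,2\omega]$, and an initial state with $R>0$, for which GPDMM satisfies*
$$G(x^K)\ge cR^2\,\omega e^{-3K\omega^2}.$$
*For large $K$, the choice $\omega=K^{-1/2}$ gives $G(x^K)\gtrsim R^2/\sqrt K$.*

*Proof.* Take $x_1,x_2\in\mathbb R^K$, $L_1=L_2=1$, $P_{12}=I$ and
$$B_{1|2}=B_{2|1}=\operatorname{diag}(\omega_1,\dots,\omega_K)/\sqrt2,$$
with $\omega_j\in[\omega,2\omega]$ to be chosen. If $K\omega^2>\frac12\log(1/\omega)$, then $\omega e^{-3K\omega^2}\le1/K$ and Lemma 6 applies. Assume the contrary.

For $F=0$, the subspace $\{x_1=-x_2,\ h=0\}$ is invariant. On it, coordinate $j$ has the characteristic equation $(z-1)^2+\frac12\omega_j^2z(z+1)=0$. One root is $z_j=\varrho_je^{\mathrm i\theta_j}$, where
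$$\varrho_j=(1+\omega_j^2/2)^{-1/2},\qquad\cos\theta_j=(1-\omega_j^2/4)\varrho_j.$$
The angle is a continuous increasing function of $\omega_j$, and $\theta_j/\omega_j\to1$ as $\omega_j\to0$. We can therefore choose increasing $\omega_j$ with $\theta_{j+1}-\theta_j=\omega/(2K)$.

Consider the zero-cost trajectory with $(x_1^k)_j=K^{-1/2}\operatorname{Re}z_j^{k-K}$. By (6b) and $\varrho_j^{-1}\le e^{\omega^2}$, it satisfies $\|\zeta^{K-t}\|_*\lesssim e^{t\omega^2}$. In particular, $R\lesssim e^{K\omega^2}$.

Let $g(x)=K^{-1/2}\sum_j(x_1)_j$, so that $g(x^K)=1$. The weights $\varrho_j^{-t}$ are monotone in $j$. Summation by parts against a geometric series gives
$$|g(x^{K-t})|\le\frac1K\Big|\sum_j\varrho_j^{-t}e^{-\mathrm it\theta_j}\Big|\lesssim\frac{e^{t\omega^2}}{t\omega}\qquad(1\le t\le K).$$
This is $\mathcal O(1/(t\omega))$ for $t\le\omega^{-2}$, and $\mathcal O(\sqrt\omega)$ for $\omega^{-2}\le t\le K$. Hence $|g(x^{K-t})|\le\frac12$ for $t_0\le t\le K$, where $t_0=\lceil C/\omega\rceil$.

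Now keep the initial state, but use the costs
$$f_1=\tfrac\mu2\big(\max\{g-\tfrac12,0\}\big)^2,\qquad f_2=0,\qquad\mu=c'\omega.$$
The new trajectory agrees with the old one up to iteration $\max\{K-t_0,0\}$, where its norm is $\mathcal O(1)$. By Lemma 1 the norm stays $\mathcal O(1)$, so later gradients are $\mathcal O(\mu)$.

Since $M$ is a contraction, the two trajectories differ at iteration $K$ by $\mathcal O(\mu t_0)$. For small $c'$ this is at most $\frac14$. Then $g(x^K)\ge\frac34$, and $G(x^K)\ge\mu/32\gtrsim R^2\omega e^{-2K\omega^2}$. □

**Remark 2.** The dependence on $S$ in (21) cannot be dropped. Suppose $D\succeq\kappa^{-1}I$ and the least positive singular value $\sigma$ of $S$ is small. Choose unit vectors with $Sv=\sigma\xi$ and $S^T\xi=\sigma v$. Take $F=0$ and $\zeta^0=(-\sigma v/2,0,\xi)$.

The pair $(\zeta^0,-\zeta^0)$ satisfies (6) up to $\mathcal O(\sigma^2)$. As in (26), $\zeta^{k+1}+\zeta^k=\mathcal O(\sigma^2)$ for all $k$. Equations (6b), (6c) and (6a) then give, in turn,
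$$p^k=\mathcal O(\sigma^2),\qquad Sx^k=\mathcal O(\sigma^2),\qquad2x^k=S^Th^{k+1}+\mathcal O(\sigma^2).$$
For $K\le c/\sigma^2$, the vector $h^{K+1}$ lies in the range of $S$ and has norm at least $\frac12$. Thus $\|x^K\|\gtrsim\sigma$, and
$$\|Ax^K\|^2=2\langle x^K,Dx^K\rangle-\|Sx^K\|^2\gtrsim\sigma^2.$$
At $K\asymp\sigma^{-2}$ this is a violation of order at least $K^{-1/2}$. It occurs with bounded $\chi$ for scalar consensus on a large balanced complete bipartite graph with one added edge, taking $P_{ij}=1$ and $L_i=|\mathcal N_i|$. The midpoint is not affected, by (20).

## 6. CONCLUSION

We have determined the worst-case non-ergodic error of synchronous GPDMM for smooth convex costs, on every network with a nonzero feasible point, up to constants that depend on the penalty-to-proximal ratio. At the midpoint of two iterates, the error is the sum of a gradient descent term and a damped network oscillation. The oscillation becomes negligible after $\Theta(\chi\log\chi)$ iterations, and the worst-case gap then approaches $R^2/(4K)$. A single iterate satisfies the same $1/K$ bounds once the transient of the signless Laplacian has also passed. The upper bounds apply to the last iterates of EXTRA and NIDS as well. The exact constant in the exponent of (27), the sharp dependence on $\kappa$, and the asynchronous case are not settled here.
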